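# The Price of Group Admissibility: Exponential Lower Bounds for Windowed Multi-Agent Path Finding with Heuristic Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Windowed Multi-Agent Path Finding (MAPF) solvers plan $W$ timesteps ahead, execute some of them, and replan. To escape deadlock, Dynamic Agent Grouping ECBS (DAG-ECBS; Zhang et al. 2025) stores a table of heuristic penalties on agent groups. It keeps each group's heuristic at most $w$ times that group's optimal cost. We show that this invariant can force exponentially large tables, for every planner that obeys DAG-ECBS's focal bound and every rule for grouping agents or learning penalties.

For $N$ at least a large constant times $wW$, we construct a fully occupied grid with at most $N$ agents that is solvable in 11 timesteps but requires $2^{\Omega(N/w)}$ stored penalties. DAG-ECBS therefore needs $2^{\Omega(N/w)}$ timesteps on it. If whole windows are executed and $N$ is at least a large constant times $W^8$, similar grids require $2^{\Omega(N)}$ penalties for every $w$, and $(W/w)^{(2-o(1))N}$ penalties as $W/w\to\infty$. For fixed $w$, the constant 2 is optimal. A weaker exponential bound holds on fully occupied planar graphs even if penalties cover regions and only the joint heuristic is $w$-admissible.

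## 1 Introduction

Multi-Agent Path Finding (MAPF) asks how to bring a team of agents to their goals without collisions. When planning time is short, many systems resolve collisions only within a window of $W$ timesteps. Such systems can get stuck, because leaving a deadlock may require moves that look bad inside the window.

The Windowed Complete MAPF (WinC-MAPF) framework (Veerapaneni et al. 2024) responds by raising the heuristic values of visited configurations. It attaches these penalties to groups of agents, so one penalty applies to many joint configurations. Zhang et al. (2025) extend the framework to a suboptimality weight $w$ with DAG-ECBS, and offer it as a template for further solvers. Their central invariant is that every group's heuristic stays $w$-admissible.

Neither work bounds how long the agents take to arrive. One could hope for a polynomial bound from a better solver, better groups, faster learning, or precomputed penalties.

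Our main contribution is to show that none of these suffices while the invariant and the focal bound are kept. We bound the size of *every* penalty table that lets the agents finish, however it was computed.

1. For $N$ large compared with $wW$, a grid that is solvable in 11 timesteps needs $2^{\Omega(N/w)}$ penalties, each on $\Omega(N/w)$ agents (Theorem 1).
2. If whole windows are executed and $N$ is large compared with $W^8$, the bound is $2^{\Omega(N)}$ for every $w$. For fixed $w$ it grows with the window, to $W^{(2-o(1))N}$, and this is tight (Theorems 2 and 3).
3. Requiring only *joint* admissibility reduces the table for the first grid to $O(5^W)$ entries. On other planar graphs, with $N$ large compared with $wW^2$, it still needs $2^{\Omega((N/w)^{1/4})}$ entries (Theorems 4 and 5).

All our hard instances are fully occupied and use rotations along cycles, which the collision rules of both papers allow. The results are asymptotic and worst-case.

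## 2 Preliminaries

### 2.1 Problem Formulation

Agents occupy distinct vertices of a finite undirected graph. A *grid* is an induced subgraph of the 4-connected lattice. In each timestep, every agent waits or moves to a neighbor. Two agents may not share a vertex or exchange vertices along an edge. An action costs 1, except that waiting at the agent's own goal is free.

A *group* is a nonempty set $A$ of agents, and $\mathcal C_A$ is the restriction of a joint configuration $\mathcal C$ to $A$. A *plan for $A$* is a collision-free sequence of steps with all other agents removed. A *joint plan* is a plan for all agents. We write $c(\pi)$ for the total cost of a plan $\pi$, and $\pi^W$ for its configuration after $W$ steps.

Let $h^{BD}(\mathcal C_A)$ be the sum of the agents' distances to their goals. Let $h^*(\mathcal C_A)$ be the least cost of a plan that brings $A$ to its goals. The *delay* is
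$$\delta(\mathcal C_A)=h^*(\mathcal C_A)-h^{BD}(\mathcal C_A).$$

### 2.2 Related MAPF Works

**Windowed MAPF:** Veerapaneni et al. (2024) report very high solution costs on small congested maps, such as about 7500 with four agents. We know of no earlier lower bound for their framework. Real-Time LaCAM (Liang et al. 2025) obtains completeness from a persistent search tree, and Li, Zhang, and Zardini (2026) obtain it from a full-horizon fallback plan. Our bounds do not apply to those two methods.

**Complexity of Conflict-Based Search:** Gordon, Filmus, and Salzman (2021) bound the size of the constraint tree, and Li et al. (2021) exhibit exponentially large trees. These results concern the computation in one solver call. We allow each call unlimited computation.

**Fully Occupied Maps:** Viewing moves as generators of a permutation group, with parity as an obstruction, is classical (Wilson 1974). Yu and Rus (2015) develop this view for rotations. We use one routing lemma of Demaine et al. (2018), stated in Appendix B.2.

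### 2.3 Related Single Agent Works

Learning heuristic values during execution goes back to Korf (1990). The closest lower bounds are those of Sturtevant and Bulitko (2016), who show that leaving a heuristic depression can force many revisits. We take from this literature the idea of counting the values that must rise before an uphill move is possible.

Sums of group penalties resemble additive pattern databases (Felner, Korf, and Hanan 2004). Helmert and Mattmüller (2008) bound the accuracy of such heuristics in planning domains. Dold and Helmert (2024) give lower bounds on how many variables a heuristic feature must involve.

### 2.4 Windowed Complete MAPF

We isolate the two properties of DAG-ECBS that our lower bounds use. Fix a weight $w\ge1$ and a window $W\ge 1$.

**Heuristic Penalties:** A *table* is a set of *entries* $(A,X,p)$, where $X$ is a configuration of the group $A$ and $p\ge0$ is a penalty. An entry *matches* a configuration of any group containing $A$ if that configuration agrees with $X$ on $A$.

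The heuristic is $w\,h^{BD}+h_p$, where $h_p$ adds the penalties of some matching entries with pairwise disjoint groups. Let $P$ be the largest such sum. We allow any selection rule, so $0\le h_p\le P$.

**Definition 1 (Group Admissibility).** A table is *group-admissible* if every entry $(A,X,p)$ has $p\le w\,\delta(X)$.

Theorem 1 of Zhang et al. (2025) states that DAG-ECBS always has $h(\mathcal C_A)\le w\,h^*(\mathcal C_A)$ for its groups. Its table is therefore group-admissible.

**Action Generators:** The windowed solver is called an Action Generator (AG).

**Definition 2 (Bounded AG).** At a configuration $\mathcal C$, a *bounded AG* returns a joint $W$-step plan $\pi$ and a partition of the agents into groups. For every group $A$ of the partition and every $W$-step plan $\sigma$ for $A$ from $\mathcal C_A$,
$$c(\pi_A)+w\,h^{BD}(\pi_A^W)+h_p(\pi_A^W)\ \le\ w\,c(\sigma)+w\,h^{BD}(\sigma^W)+P(\sigma^W).\tag{1}$$

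DAG-ECBS is a bounded AG by its focal rule (Eqs. 8 and 9 of Zhang et al. 2025). That rule bounds the left side by the priority of every node in the anchor queue. Some such node admits $\sigma$, and its priority is at most the right side.

**Runs:** A *run* repeatedly calls a bounded AG and executes the first $e$ steps of the returned plan, where $1\le e\le W$. The table may start nonempty and may change arbitrarily between iterations. The run is *successful* if it reaches the goal configuration. WinC-MAPF permits any $e$, and DAG-ECBS uses $e=1$.

## 3 Ring-and-Rooms Instances

**Issue with Reusing Single-Agent Lower Bounds:** A depression with exponentially many joint configurations is not enough, because one entry on a few agents might raise all of them. The AG may also use the slack in Eq. 1 to walk uphill without learning anything.

We therefore need a move so expensive that the slack cannot pay for it. We also need that move to look unnecessary to every group that omits more than a few agents from a large set.

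### 3.1 Construction

The instance has integer parameters $D\ge0$, $s\ge2$, $k\ge1$, and an odd $L\ge 2D+5$. Set
$$M=L+2D+3,\qquad r=2D+6,\qquad q=3r+1,\qquad K=k^2s^2 .$$
The grid consists of the following cells (Figure 1).

- **Ring.** The $M$ boundary cells of $[2-M/2,\,0]\times[-2,0]$. We name them $z_j$, $j\in\mathbb Z_M$, in cyclic order, with $z_0=(0,0)$.
- **Block.** The 4-cycle formed by $z_0$, $u_1=(1,0)$, $u_2=(1,1)$ and $u_3=(0,1)$.
- **Comb.** A spine $(j,1)$ for $2\le j\le 2r+2$, and $r$ teeth $(2j+1,2)$ for $1\le j\le r$. These are $q$ cells.
- **Rooms.** For $0\le i,j<k$, an $s\times s$ square with lower-left corner $(2r+3+i(s+1),\ 1+j(s+1))$. These are $K$ cells.
- **Doors.** The cell below that corner when $j\ge1$, and the cell to its left when $j=0$ and $i\ge1$.

```
. . . . . . . . . . . R R . R R
. . . . . . . . . . . R R . R R
. . . . . . . . . . . d . . d .
. . . . . . . c . c . R R . R R
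. . . . u u c c c c c R R d R R
z z z z z u . . . . . . . . . .
z . . . z . . . . . . . . . . .
z z z z z . . . . . . . . . . .
```
*Figure 1: The ring (z), block (u), comb (c), rooms (R) and doors (d). Dots are obstacles. The ring and comb are shortened.*

Every cell is the goal of one agent, so there are $L+4r+K+k^2$ agents. The two agents with goals $z_{D+1}$ and $z_{D+2}$ start on each other's goals. All others start on their own goals.

The *core* consists of the $r$ cells $z_{-D},\dots,z_{D+2},u_1,u_2,u_3$. The *belt* consists of the other $L$ ring cells. We name agents by where their goals lie. A group is *light* if it omits at least $q$ room agents, and *heavy* otherwise. An entry is light or heavy according to its group.

### 3.2 Sketch of Proof of the Lower Bound

The two misplaced agents can trade places only if the ring rotates, and a rotation moves all $L$ belt agents. By Eq. 1, the AG may pay for this only if every cheap alternative ends in a large penalty. Rearranging the rooms gives exponentially many cheap alternatives.

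A light group sees empty cells in the rooms. It can use them to clear the comb and sort the core without disturbing the belt. Its delay is therefore small, and admissibility forbids it a large penalty.

So every alternative needs a heavy entry. A heavy entry fixes almost all room agents, and hence matches only a few alternatives. Appendix B gives the full proofs.

## 4 Theoretical Results

Throughout, $\alpha$ is a sufficiently large absolute constant. Unless a parameter is said to be fixed, the constants in asymptotic notation are also absolute.

**Scalability:** The first result holds for every execution length.

**Theorem 1.** *Let $N\ge\alpha wW$. There is a fully occupied grid instance with at most $N$ agents that has two agents off their goals and is solvable in 11 timesteps, with the following property. For every $e$, every successful run with group-admissible tables at some point holds $2^{\Omega(N/w)}$ entries, each on $\Omega(N/w)$ agents.*

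In particular, a method in this model that stores penalties only on groups of $o(N/w)$ agents is incomplete.

**Varying Suboptimality and Window Size Analysis:** When whole windows are executed, a large weight does not remove the exponential. A longer window increases the worst-case table size.

**Theorem 2.** *Let $e=W$ and $N\ge\alpha W^8$. For each bound below there is a fully occupied grid instance with at most $N$ agents, solvable in $4W+11$ timesteps, on which every successful run with group-admissible tables at some point holds:*

*(a) $2^{\Omega(N)}$ entries, each on $\Omega(N)$ agents, for every $w\ge1$;*

*(b) at least $(W/w)^{(2-o(1))N}$ entries, each on $(1-o(1))N$ agents, where $o(1)\to0$ as $W/w\to\infty$.*

Table size also bounds execution time, because DAG-ECBS writes few entries per step.

**Corollary 1.** *For $N\ge\alpha wW$ and any tie-breaking, DAG-ECBS does not reach the goal within $2^{\Omega(N/w)}$ timesteps on the instance of Theorem 1. For $W=1$, $N\ge\alpha$ and every $w$, it does not reach the goal within $2^{\Omega(N)}$ timesteps on the instance of Theorem 2(a).*

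The bounds on table size have a matching upper bound.

**Theorem 3.** *Suppose a grid instance with $N$ agents has a minimum-cost solution of $T$ timesteps. For all $w$, $W$ and $e$, some fixed group-admissible table with at most $T(2W^2+2W+1)^N$ entries admits a successful run.*

Our grid instances have $T\le(4W+11)N$, since every step before the goal costs at least 1. For fixed $w$ and $W$, the instances of Theorem 1 thus need $2^{\Theta(N)}$ entries. For fixed $w$ and $W\to\infty$, those of Theorem 2(b) need $W^{(2\pm o(1))N}$ entries. The AG in Theorem 3 knows an optimal solution, so the theorem is not a guarantee for DAG-ECBS.

**Varying Admissibility Analysis:** Call a table *jointly admissible* if $P(\mathcal C)\le w\,\delta(\mathcal C)$ for every joint configuration $\mathcal C$. This says that the joint heuristic is at most $w\,h^*$. Zhang et al. impose group admissibility in order to obtain this weaker property. For fixed $w$ and $W$, the two requirements differ exponentially in the table size they force.

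**Theorem 4.** *On the instance of Theorem 1, for every $e$, some fixed jointly admissible table with $O(5^W)$ entries admits a successful run.*

Weakening the invariant is not a general remedy, even with more expressive entries. A *region entry* gives each agent $i$ of its group a set $S_i$ of vertices, and matches when each such agent is in its set. Ordinary entries are the case of singleton sets.

**Theorem 5.** *Let $N\ge\alpha wW^2$. There is a solvable, fully occupied instance with at most $N$ agents, on a planar non-grid graph of maximum degree four, with the following property. For every $e$, every successful run with jointly admissible tables of region entries at some point holds $2^{\Omega((N/w)^{1/4})}$ entries.*

## 5 Conclusion

Group penalties are meant to avoid enumerating joint configurations. On fully occupied grids, group admissibility and the focal bound together can force an exponential enumeration. A polynomial worst-case guarantee must therefore exclude such instances, or change the invariant, the focal bound, or the representation of the heuristic.

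We leave two questions open. First, we do not know whether $N/w$ is the right exponent when $e<W$ and $w$ grows. Second, our proofs do not cover maps with free cells, where agents can be displaced a few at a time.

## A Quick Summary

**Recommended background readings:** Section 3 of Zhang et al. (2025) describes the focal rule and the invariant. Section 3.2 of Veerapaneni et al. (2024) introduces group penalties.

**Motivation with respect to prior work:** Those papers ask whether the agents eventually arrive. We ask how much must be stored before they can.

### A.1 Intended Takeaways

1. On our fully occupied grids, every group-admissible table that lets a bounded AG finish is exponentially large. Faster learning and precomputation cannot change this.
2. For fixed $w$, whole-window execution and sufficiently many agents, the worst-case table size grows as $W^{(2\pm o(1))N}$ on these grids.
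3. Joint admissibility can permit exponentially smaller tables, but it does not give polynomial tables on all graphs.

## B Proofs

### B.1 Penalties Must Cover Every Cheap Alternative

For joint $W$-step plans from $\mathcal C$, define
$$\mathrm{up}(\pi)=c(\pi)+w\,[h^{BD}(\pi^W)-h^{BD}(\mathcal C)],\qquad \mathrm{ex}(\sigma)=c(\sigma)+h^{BD}(\sigma^W)-h^{BD}(\mathcal C).$$
Both are sums over agents. We use three facts about a single agent.

- It contributes at most twice its cost to $\mathrm{ex}$.
- If it starts at distance $d$ from its goal, it contributes at least $-w\min(d,W)$ to $\mathrm{up}$.
- If it starts on its goal and moves, it contributes at least 2 to $\mathrm{up}$. It either moves at least twice or ends off its goal.

**Lemma 1.** *If a bounded AG returns $\pi$ at $\mathcal C$, then every joint $W$-step plan $\sigma$ from $\mathcal C$ satisfies*
$$P(\sigma^W)\ge \mathrm{up}(\pi)-w\,\mathrm{ex}(\sigma).$$
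*This also holds for tables of region entries.*

*Proof.* For each group $A$ of the returned partition, $\sigma_A$ is a plan for $A$. Apply Eq. 1 to it, drop the nonnegative term $h_p$, and sum over the groups. Entries used in different groups are disjoint, so $\sum_A P(\sigma_A^W)\le P(\sigma^W)$. Subtract $w\,h^{BD}(\mathcal C)$ from both sides and rearrange. ∎

### B.2 Joint Moves in the Instance

On a fully occupied graph, a joint step permutes the vertices. Edge collisions exclude 2-cycles, so the step rotates a set of vertex-disjoint cycles of the graph.

The only cycles in our grid are the ring, the block, and cycles inside single rooms. Hence comb and door agents never move in a joint plan from the start, and room agents stay in their rooms. The ring and block share $z_0$, so they never rotate in the same step.

The *offset* $\theta\in\mathbb Z$ is the number of forward ring rotations ($z_j\to z_{j+1}$) minus the number of backward ones since the start. A configuration is *early* if a joint plan reaches it from the start with $|\theta|\le D$ throughout.

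**Lemma 2.** *An early configuration is not the goal. In it, every belt agent is shifted $\theta$ cells along the ring and is at distance $|\theta|$ from its goal. The instance is solvable in $2D+11$ steps.*

*Proof.* Call the cell $z_{j+\theta}$ *slot $j$*. A ring rotation keeps every agent on the ring in its slot. A block rotation affects only slot $-\theta$ and $u_1,u_2,u_3$.

While $|\theta|\le D$, slots $D+1,\dots,M-D-1$ therefore keep their initial agents. The ring has no shortcuts and $M>2D$, so the claim about the belt follows. The two misplaced agents are both on their goals only if $\theta\equiv1$ and $\theta\equiv-1\pmod M$, which is impossible.

To solve the instance, first rotate the ring backward $D+1$ times. Then apply the block rotation $z_0\to u_1\to u_2\to u_3\to z_0$ five times, alternately to slots $D+1$ and $D+2$. This needs four ring rotations in between. The contents of the two slots and of $u_1,u_2,u_3$ change as
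$$(a,b;1,2,3)\to(3,b;a,1,2)\to(3,2;b,a,1)\to(1,2;3,b,a)\to(1,a;2,3,b)\to(b,a;1,2,3).$$
Finally, rotate the ring forward $D+1$ times. ∎

For large rooms we use Lemma 2 of Demaine et al. (2018), whose collision rules are the same as ours. It gives an absolute integer constant $\kappa\ge1$ such that, for $s\ge3$, any two configurations of a fully occupied, obstacle-free $s\times s$ grid are joined by a plan of at most $\kappa s$ steps. Define
$$(\tau,R)=(2,\,3)\ \text{ if } s=2,\qquad (\tau,R)=(\kappa s,\,(s^2)!)\ \text{ if } s\ge3 .$$
When $s\ge3$, we always require $W\ge\tau$.

**Lemma 3.** *From any reachable arrangement, the agents of a room can reach their goals within $\tau$ steps. They also have $R$ plans of $W$ steps, with distinct final arrangements, that cost each agent at most $2\tau$. All these plans stay inside the room.*

*Proof.* A $2\times2$ room can only rotate, so two steps restore it. It has three arrangements reachable in one step. For $s\ge3$, every arrangement is reachable within $\tau\le W$ steps. In both cases, $R$ arrangements are reachable within $\min(\tau,W)$ steps.

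If $W<2\tau$, go to one of them and wait. Otherwise, restore the room in the first $\tau$ steps, rest at no cost, and use the last $\tau$ steps to reach one of $R$ arrangements. ∎

### B.3 Light Groups Have Small Cost

**Lemma 4.** *There is an absolute constant $\alpha_0\ge1$ such that the following holds when $K\ge\alpha_0r^8$. If $\mathcal C$ is early with offset 0, and $A_1,\dots,A_\ell$ are pairwise disjoint light groups, then $\sum_j h^*(\mathcal C_{A_j})\le2\tau K$.*

*Proof.* We build a plan for one light group $A$.

**Phase 1: restore the rooms.** This takes at most $\tau$ steps, while all other agents wait. It costs at most $\tau$ for each room or core agent of $A$, and nothing for the others. Afterwards only core agents can be off their goals. If $A$ has no core agent, we are done.

Otherwise, choose $q$ room agents outside $A$ and remove them. We plan the next phases for all remaining agents. Restricting the result to $A$ gives a valid plan of no greater cost.

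**Phase 2: empty the comb.** Let $y=(2r+2,1)$, the cell through which the comb meets the rooms. Repeat the following step $q$ times. Take an occupied comb cell $x$ farthest from $y$ and an empty room cell $v$ nearest to $y$. Move every agent on a shortest $x$–$v$ path one cell toward $v$.

This path passes through $y$. By induction, all its cells other than $v$ are occupied: comb cells are emptied farthest first, doors stay occupied, and $v$ is a nearest empty room cell. So the step empties $x$, fills $v$, and changes the occupancy of no other cell.

Any room cell can be reached from $y$ along the bottom row, up a column of doors, and across one room. Each path therefore has $O(r+\sqrt K)$ cells.

**Phase 3: sort the core.** The core is connected, contains exactly the $r$ core agents, and meets the empty comb at $u_2$. Measure distances from $u_2$ within the core.

Walk the core agents one at a time into distinct teeth, nearest agent first. Then walk them one at a time to their goals, farthest goal first. No walk is blocked, and each takes $O(r)$ steps.

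**Phase 4: reverse Phase 2.** Every agent is now on its goal.

Phases 2–4 last $O(r^2)$ steps. All but $r+q\cdot O(r+\sqrt K)$ agents rest on their goals throughout, so these phases cost $O(r^3(r+\sqrt K))$. This also covers the core's cost in Phase 1, which is at most $r\tau=O(r\sqrt K)$.

At most $r$ of the disjoint groups contain a core agent. Hence
$$\sum_j h^*(\mathcal C_{A_j})\le\tau K+O\big(r^4(r+\sqrt K)\big)\le2\tau K$$
when $\alpha_0$ is large enough. ∎

### B.4 Counting Heavy Entries

**Lemma 5.** *Let $K\ge\alpha_0r^8$, and suppose that either*

*(i) $D=0$ and $\lambda=2$, or*

*(ii) $e=W$, $D=2W$ and $\lambda=W+w$.*

*If*
$$\lambda L>w\,(7\tau K+3rW),\tag{2}$$
*then every successful run with group-admissible tables has an iteration whose table holds at least $R^{k^2}/q!$ heavy entries.*

*Proof.* **The critical iteration.** We first find an iteration that starts at an early configuration $\mathcal C$ with $|\theta|\le W$, and in whose plan $\pi$ every belt agent contributes at least $\lambda$ to $\mathrm{up}(\pi)$.

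In case (i), take the first iteration whose returned plan rotates the ring. It exists by Lemma 2. It starts at offset 0, and every belt agent starts on its goal and moves.

In case (ii), Lemma 2 shows that the run reaches $|\theta|>2W$. The iteration in which this happens starts with $|\theta|>W$, so an earlier iteration ends with $|\theta|>W$. Take the first iteration that ends this way.

It and all its predecessors start with $|\theta|\le W$, so every configuration up to its end is early. The offset changes by at most one per step, so it is nonzero throughout this window. Every belt agent therefore pays $W$, and its distance to its goal grows by at least 1. It contributes at least $W+w$.

In both cases, room agents start within distance $\tau$ of their goals, and comb and door agents contribute 0. Thus
$$\mathrm{up}(\pi)\ge\lambda L-w\tau K-wrW .$$

**The alternatives.** Consider the following joint plans $\sigma$ from $\mathcal C$. The ring rotates directly back to offset 0 and then waits. The block never rotates. Each room follows one of its $R$ plans from Lemma 3.

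This gives $R^{k^2}$ distinct endpoints. They are early, have offset 0, and agree outside the rooms. Belt agents follow shortest paths and then rest, so they contribute 0 to $\mathrm{ex}(\sigma)$. Hence $\mathrm{ex}(\sigma)\le4\tau K+2rW$. Lemma 1 and Eq. 2 give
$$P(\sigma^W)\ge\lambda L-w(5\tau K+3rW)>2w\tau K .$$

**The count.** By group admissibility and Lemma 4, disjoint light entries matching $\sigma^W$ have total penalty at most $2w\tau K$. So some heavy entry matches each endpoint.

A heavy entry leaves the positions of fewer than $q$ room agents unspecified, and those agents must fill the remaining room cells. It therefore matches at most $q!$ endpoints. ∎

### B.5 Proofs of the Grid Results

*Proof of Theorem 1.* Take $D=0$ and $s=2$, so $r=6$, $q=19$, $\tau=2$ and $R=3$. Let $L$ be the least odd integer that is at least $N/2$, and let $k=\lfloor\sqrt{N/(160w)}\rfloor$. Then $K\le N/(40w)$.

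For large $\alpha$, there are at most $N$ agents, $K\ge\alpha_0r^8$, and $W\le N/(40w)$. Eq. 2 holds because $w(14K+18W)\le0.8N<2L$. Lemma 5(i) gives $3^{k^2}/19!=2^{\Omega(N/w)}$ entries, each on more than $K-19=\Omega(N/w)$ agents. Lemma 2 gives the 11-step solution. ∎

*Proof of Theorem 2.* Take $D=2W$, so $r=4W+6\le10W$. Lemma 2 gives a solution of $4W+11$ steps. In both parts $K=\Omega(N)$, so for large $\alpha$ we have $K\ge\alpha_0r^8\ge3rW$.

(a) Take $s=2$ and $k=\lfloor\sqrt{N/160}\rfloor$. Let $L$ be the least odd integer that is at least $N/2$. There are at most $N$ agents, and
$$w(14K+3rW)\le15wK<wL<\lambda L .$$
We have $\ln q!=O(W\ln(2W))$ and $W\le N^{1/8}$. So Lemma 5(ii) gives $3^{k^2}/q!=2^{\Omega(N)}$ entries, each on more than $K-q=\Omega(N)$ agents.

(b) Let $\omega=W/w$ be large. Set
$$s=\lfloor\omega/\ln\omega\rfloor,\qquad \eta=9\kappa/\ln\omega,\qquad k=\big\lfloor\sqrt{(1-2\eta)N}\,/s\big\rfloor,$$
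and let $L$ be the least odd integer that is at least $\eta N$. Then $s\ge3$, $\tau=\kappa s\le W$ and $L\ge2D+5$.

We have $K\le(1-2\eta)N$, and $K=(1-o(1))N$ because $s\le N^{1/8}$. Also $4r+k^2+2\le\eta N$, so there are at most $N$ agents. Eq. 2 holds because
$$w(7\tau K+3rW)\le8w\kappa sK\le\frac{8\kappa WN}{\ln\omega}<WL .$$
Using $n!\ge(n/3)^n$, the logarithm of the bound in Lemma 5(ii) is at least
$$K\ln(s^2/3)-\ln q!=(2-o(1))\,N\ln\omega .$$
Each heavy entry has more than $K-q=(1-o(1))N$ agents. ∎

*Proof of Corollary 1.* DAG-ECBS starts with an empty table. In each iteration it writes at most $W$ entries per returned group, one for each of the times $0,\dots,W-1$. A heavy group has more than $K-q>K/2$ room agents, so at most one returned group is heavy.

By Lemma 5, a successful run needs at least $3^{k^2}/(W\,q!)$ iterations. The factor $W$ is absorbed, since $W\le N/(\alpha w)$ in the first case and $W=1$ in the second. ∎

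*Proof of Theorem 3.* Take each of the $T$ configurations of the solution before the goal, and each endpoint $X$ of a joint $W$-step plan from it. Store an entry on all agents with configuration $X$ and penalty $w\,\delta(X)$. This is finite because steps are reversible. Each agent can reach at most $2W^2+2W+1$ cells in $W$ steps, which gives the size bound.

The AG returns a single group and the next $W$ steps $\pi$ of the solution, padded with rests. For every alternative $\sigma$,
$$c(\pi)+w\,h^*(\pi^W)\le w\,h^*(\mathcal C)\le w\,c(\sigma)+w\,h^*(\sigma^W).$$
This is Eq. 1 with $h_p=P$. ∎

*Proof of Theorem 4.* Let $B$ be the $M+3$ agents of the ring and block. When they fill those cells, every joint step moves them in one of five ways: a wait, a ring rotation in either direction, or a block rotation in either direction. Let $g(X)$ be their least cost to reach their goals from $X$ using these moves.

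Fix a solution that attains $g$ at the start. By Lemma 2 it costs at most $11(M+3)$. A ring rotation costs at least $M\ge8$, so there are at most 15 ring rotations. No configuration repeats, so at most three other steps occur in a row. The solution therefore has at most 63 steps.

Store $\big(B,\,X,\,w(g(X)-h^{BD}(X))\big)$ for every $X$ reachable by $W$ such moves from a configuration of this solution. These are $O(5^W)$ entries. At most one matches any joint configuration $\mathcal C$, and in that case $\delta(\mathcal C)\ge g(\mathcal C_B)-h^{BD}(\mathcal C_B)$. So the table is jointly admissible.

The AG returns a single group and follows the solution while all other agents rest. For every joint alternative $\sigma$,
$$c(\pi)+w\,g(\pi_B^W)\le w\,g(\mathcal C_B)\le w\,c(\sigma_B)+w\,g(\sigma_B^W).$$
The first expression is the left side of Eq. 1 with $h_p=P$, and the last is at most its right side. ∎

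### B.6 Proof of Theorem 5

The counting step adapts the standard argument that parity needs many terms in disjunctive normal form.

*Proof.* **The instance.** Let $n=4m+1$ with $m\ge1$. The *chain* has vertices $1,\dots,n$ and consists of the triangles $\{2j-1,2j,2j+1\}$ for $1\le j\le2m$. Add a ring through vertex 1 and $L$ new *belt* vertices, with $L\ge3$ odd. The graph is planar and has maximum degree four. Every vertex is a goal. Two chain agents start exchanged, and all others start on their goals.

Call a configuration *closed* if all belt agents are on their goals. A closed configuration is *even* or *odd* according to its permutation of the chain.

The rotations of two adjacent triangles generate all even permutations of their five vertices. So each 3-cycle $(i\ \ i{+}1\ \ i{+}2)$ takes $O(1)$ steps. Any even permutation can be sorted by $O(n^2)$ such 3-cycles: fill positions $1,\dots,n-2$ in turn, and parity settles the last two. Hence every closed even configuration has $h^*\le\alpha_1n^3$, for an absolute constant $\alpha_1$.

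The instance is solvable. Conjugating $(1\ 2\ 3)$ by ring rotations gives $(v\ 2\ 3)$ for every ring vertex $v$, and the chain supplies this 3-cycle for all other $v\ne2,3$. These generate all even permutations of the vertices. The ring has even length, so its rotation is an odd permutation. Thus every configuration is reachable.

**The alternatives.** The only cycles are the triangles and the ring. Triangle rotations keep the configuration closed and odd, so a successful run must rotate the ring. Take the first iteration whose returned plan $\pi$ does so. It starts at a closed odd configuration, and $\mathrm{up}(\pi)\ge2L-wnW$.

The $m$ triangles $\{4i-3,4i-2,4i-1\}$, $1\le i\le m$, are disjoint. Let $\sigma$ rotate each of them left, right or not at all in its first step, and then wait. This gives $3^m$ distinct closed odd endpoints, with $\mathrm{ex}(\sigma)\le2nW$. By Lemma 1,
$$P(\sigma^W)\ge2L-3wnW .$$

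**The count.** Call an entry *weak* if it matches some closed even configuration. By joint admissibility, a weak entry has penalty at most $w\alpha_1n^3$.

An entry that matches an endpoint and contains no chain agent also matches the goal, so its penalty is 0. At most $n$ disjoint entries contain a chain agent. Weak entries thus contribute at most $w\alpha_1n^4$ to $P(\sigma^W)$. If
$$2L>w(\alpha_1n^4+3nW),\tag{3}$$
then every endpoint is matched by an entry that is not weak.

Suppose the endpoints matched by an entry show all three rotations of some chosen triangle. Then each agent on that triangle is either outside the entry's group or has all three of its vertices in $S_i$. Exchanging two of these agents in a matched endpoint gives a closed even configuration that still matches. So the entry is weak.

An entry that is not weak therefore matches at most $2^m$ endpoints, and the table has at least $(3/2)^m$ entries.

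Finally, let $L$ be the least odd integer that is at least $N/2$, and let $m=\lfloor\varepsilon(N/w)^{1/4}\rfloor$ for a small absolute constant $\varepsilon>0$. For large $\alpha$ we have $m\ge1$ and $L+n\le N$. Since $W\le\sqrt{N/(\alpha w)}$, Eq. 3 holds. The table therefore has $(3/2)^m=2^{\Omega((N/w)^{1/4})}$ entries. ∎
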